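# Identifying Mixtures of Top-Set Models: Secant Varieties of Hypersimplices Have the Expected Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-set model selects $d$ out of $n$ items with probability proportional to the product of their scores. Mixtures of $r$ such models sweep out the $r$-th secant variety of the toric variety of the hypersimplex. So do the off-diagonal moments of mixtures of $r$ product distributions. Alexandr, Kileel and Sturmfels conjectured that this variety has the expected dimension for every $r$ whenever $3\le d\le n-3$. We prove their conjecture. It follows that a generic mixture is determined up to finitely many choices exactly when $rn\le\binom nd$, and uniquely when $(r+1)n\le \binom nd$. One step of the proof resembles an idea that Awasthi, Blum, Sheffet and Vijayaraghavan used to learn Mallows mixtures: conditioning on a pivot item reweights the components of a mixture without changing them.

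## 1 Introduction

Preference data often consists of unordered selections of a fixed size, such as shortlists or ballots naming $d$ candidates. The basic model gives item $i$ a score $x(i)>0$ and selects a $d$-set $S\subseteq[n]$ with probability proportional to $x(S)=\prod_{i\in S}x(i)$. We call this a *top-set model*. It is known in survey statistics as rejective sampling [1], and its mixtures describe a score group of the mixed Rasch model [2]. Awasthi, Blum, Sheffet and Vijayaraghavan [3] showed that the top two or three items of a Mallows ranking follow this law, with geometrically decaying scores. This let them treat top-set frequencies as the moments of a ranking model.

We allow arbitrary scores. After absorbing normalizing constants, a mixture of $r$ top-set models is an array

$$P_S=\sum_{j=1}^r c_j\,x_j(S),\qquad |S|=d. \tag{1}$$

This is a symmetric tensor of rank at most $r$ from which all entries with a repeated index have been deleted. The same array arises in the method of moments for mixtures of product distributions [4, 5]. It has $rn$ parameters and $N=\binom nd$ entries. Alexandr, Kileel and Sturmfels [6, Section 5] conjectured that for $3\le d\le n-3$ the smaller of these two counts is always the dimension of the model. We prove this.

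**Informal Theorem.** *For $3\le d\le n-3$ and every $r$, the arrays (1) form a set of dimension $\min\{rn,N\}$. A generic mixture is uniquely identifiable if $r\le N/n-1$, and is not even locally identifiable if $r>N/n$.*

The corresponding dimension theorems are due to Alexander and Hirschowitz [7, 8] for complete symmetric tensors, and to Catalisano, Geramita and Gimigliano [9] for $2\times\dots\times2$ tensors. The first quickly gives our case $d=3$. For general $d$, Zhang and Kileel [4] proved identifiability for $r\le\binom{\lfloor (n-1)/2\rfloor}{\lfloor d/2\rfloor}$, and Guo, Nie and Yang [5] gave decomposition algorithms.

The strongest earlier bound we know comes from applying a theorem of Blomenhofer and Casarotti [10] to the group of monomial matrices. It gives the expected dimension when $r\le N/n-n$ or $r\ge N/n+n$. For each pair $(n,d)$ this leaves about $2n$ values of $r$ undecided, including the two values nearest $N/n$, which imply all the others. We settle those values. The passage from dimension to uniqueness then uses a theorem of Massarenti and Mella [11].

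**Intuition and a First Attempt.** Condition (1) on whether item $n$ belongs to $S$. Either way we get a mixture on $n-1$ items with the same scores and new weights. In [3], an item that is likely to be on top in one component and unlikely in the other is called a *pivot*, and conditioning on it isolates a component. There, a pivot has to be found in the given instance. A lower bound on dimension may be proved at any instance we like, so we can plant one.

Give item $n$ a tiny score in some components and a huge score in the others. Each component then contributes $n-1$ parameters to the conditional distribution that it favors, and only its weight to the other. This gives an induction of the kind used for Segre varieties in [12]. It fails for an arithmetic reason: reassigning a component moves $n-2$ parameters at once, so the two sides usually cannot both be filled exactly.

**Overview of Techniques.** We plant two pivots and rescale the four conditional distributions by factors that are not of product form. A component now sends $n-2$ parameters to one of the four, and one parameter to each of two others. Because of the rescaling, we have a choice of *which* two. Parameters can therefore be moved one at a time, and this proves the theorem for $5\le d\le n-5$.

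The limit we take is a toric degeneration in the tradition of [13, 14, 15], applied to the pivot coordinates only. The unit moves play the role of the differential Horace lemma of [7]. The case $d=4$ is degenerate, since conditioning on two pivots produces a model of pairs. There we move single parameters by making three score vectors collinear. Every small case is checked by hand.

**Why pairs are excluded.** For $d=2$, and symmetrically $d=n-2$, the formula fails already for $r=2$ and $n\ge5$. This is the rotational ambiguity of factor analysis [16].

**Organization.** Section 2 sets up notation. Section 3 states the results and the main lemma, which is proved in Section 4. Sections 5 and 6 carry out the induction, and Section 7 completes the proofs.

## 2 Notation and Properties of the Model

We work over $\mathbb C$. *General* means outside a proper Zariski-closed set. Let

$$R^n=\mathbb C[z_1,\dots,z_n]/(z_1^2,\dots,z_n^2).$$

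Its degree-$d$ part $R^n_d$ has basis $z_S=\prod_{i\in S}z_i$ with $|S|=d$. Identify a score vector $x$ with the linear form $\sum_i x(i)z_i$. Then $x^d=d!\sum_S x(S)z_S$, so the arrays (1) are the sums $x_1^d+\dots+x_r^d$.

Let $X_{n,d}\subseteq\mathbb P^{N-1}$ be the closure of the set of $d$-th powers. This is the toric variety of the hypersimplex, denoted $\mathcal M_{n,(1^d)}$ in [6]. Its secant variety $\sigma_r(X_{n,d})$ is the closure of the set of sums of $r$ powers.

**Definition 2.1 (Tangent spaces).** Put $T_x=x^{d-1}R^n_1$, and

$$\rho(n,d,r)=\max_{x_1,\dots,x_r}\dim\,(T_{x_1}+\dots+T_{x_r}).$$

The pair $(n,d)$ is *good* if $\rho(n,d,r)=\min\{rn,\binom nd\}$ for all $r$.

The maximum is attained at general points. It is the generic rank of the Jacobian of $\sum_j x_j^d$, so $\rho(n,d,r)=\dim\sigma_r(X_{n,d})+1$. Clearly $\rho\le\min\{rn,N\}$. Subsums of a direct sum are direct, and adding a summand preserves spanning. So goodness need only be checked at the *critical values* $r=\lfloor N/n\rfloor$ and $r=\lceil N/n\rceil$.

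We have $x(i)z_ix^{d-1}=(d-1)!\sum_{S\ni i}x(S)z_S$. Hence, if $x$ has no zero coordinate,

$$T_x=\Big\{\sum_{|S|=d}\lambda(S)\,x(S)\,z_S\ :\ \lambda \text{ an affine function of the indicator vector of } S\Big\}. \tag{2}$$

Constant terms are allowed in $\lambda$ because $|S|$ is fixed.

**Lemma 2.2.** *Let $1\le d\le n-1$.*

1. *$\rho(n,d,1)=n$.*
2. *$\rho(n,d,r)=\rho(n,n-d,r)$.*
3. *If $U\subseteq R^n_d$ is a subspace and $y_1,\dots,y_\gamma$ are general, then $U+\langle y_1^d,\dots,y_\gamma^d\rangle$ has dimension $\min\{N,\dim U+\gamma\}$.*
4. *$(n,3)$ is good for $n\ge6$.*

*Proof.* (1) A linear function vanishing on all $d$-sets has equal coefficients, so it is zero. Now use (2).

(2) In (2), complement the sets and invert the scores.

(3) The $d$-th powers span $R^n_d$, so a general one lies outside any given proper subspace.

(4) The Alexander–Hirschowitz theorem for cubics [7, 8] states that, in $n\ne5$ variables, the ideal generated by the squares of $s$ general linear forms has dimension $\min\{sn,\binom{n+2}3\}$ in degree three. Take $s=n+r$ and choose coordinates so that the first $n$ forms are $z_1,\dots,z_n$. Their squares account for $n^2$ dimensions, and $\binom{n+2}3-n^2=\binom n3$. ∎

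## 3 Proof Overview

**Theorem 3.1.** *If $3\le d\le n-3$, then for every $r\ge 1$,*

$$\dim\sigma_r(X_{n,d})=\min\Big\{rn,\binom nd\Big\}-1 .$$

In the next statement, mixtures are compared up to relabeling components and rescaling each score vector.

**Corollary 3.2 (Identifiability).** *Let $3\le d\le n-3$. For almost every mixture of $r$ top-set models, the set of $r$-component mixtures with the same distribution is finite if $rn\le N$ and infinite if $rn>N$. It is a single point if $(r+1)n\le N$.*

The full moment variety $\sigma_r(\mathcal M_{n,d})$ of [6] includes repeated indices. It is parametrized by $M_\alpha=\sum_{j\le r}\prod_{k\le n}\mu^{(j)}_{k,\alpha_k}$, where $\alpha\in\mathbb N^n$, $|\alpha|=d$ and $\mu^{(j)}_{k,0}=1$.

**Corollary 3.3 (All moments of order $d$).** *If $3\le d\le n-3$ and $r\ge\binom{n+d-4}{d-2}$, then $\sigma_r(\mathcal M_{n,d})$ has codimension $\max\{0,N-rn\}$. In particular, for fixed $d\ge3$ and large $n$, it fills its ambient space exactly when $r\ge N/n$.*

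**The pivot step.** Call the last $h$ items pivots, put $m=n-h$, and assume $h<d<m$. Sorting the sets $S$ by the pivots they contain gives

$$R^n_d=\bigoplus_{v\in\{0,1\}^h}z^v R^m_{d-|v|},\qquad z^v=\prod_{i\le h} z_{m+i}^{v_i}.$$

The block at the vertex $v$ has *capacity* $\binom m{d-|v|}$.

Fix a *height function* $\eta:\{0,1\}^h\to\mathbb R$. A *profile* is a function $g$ on the cube such that $g-\eta$ is affine. A vertex $v$ is *exposed* for $g$ if it lies outside the affine hull of $\{u\ne v: g(u)\ge g(v)\}$.

A *placement* is a list $(v_0;v_1,\dots,v_h)$ of distinct vertices such that, for some profile, $v_0$ is the unique maximizer and $v_1,\dots,v_h$ are exposed. We say that the placement has its *home* at $v_0$ and is a *guest* at $v_1,\dots,v_h$.

**Lemma 3.4 (Pivot lemma).** *Take $r$ placements for the same height function. Suppose that $r_v$ of them have their home at $v$ and $\gamma_v$ are guests at $v$. Then*

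$$\rho(n,d,r)\ \ge\ \sum_v\min\Big\{\binom m{d-|v|},\ \rho(m,d-|v|,r_v)+\gamma_v\Big\}.$$

Call $mr_v+\gamma_v$ the *load* at $v$. The loads sum to $rn$ and the capacities sum to $N$. If $(m,d-|v|)$ is good, or if $r_v\le1$, the term for $v$ is the smaller of load and capacity. When this holds for every $v$, we obtain $\rho(n,d,r)=\min\{rn,N\}$ provided that all loads are at most their capacities, or all are at least their capacities. In particular, it is enough that all loads but one equal their capacities.

**The induction.** In the next two propositions, assume that $(n',d')$ is good whenever $n'<n$ and $3\le d'\le n'-3$.

**Proposition 3.5 (Main case).** *If $5\le d\le n/2$, then $(n,d)$ is good.*

**Proposition 3.6 (Degenerate case).** *If $n\ge8$, then $(n,4)$ is good.*

## 4 Conditioning on Pivots

*Proof of Lemma 3.4.* Let the $j$-th placement have profile $g_j(v)=\eta(v)+a_{j0}+\sum_i a_{ji}v_i$. Choose general $y_1,\dots,y_r\in R^m_1$. For real $\tau>0$, put

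$$x_j=y_j+\sum_{i=1}^h\tau^{a_{ji}}z_{m+i}.$$

Let $D_\tau$ be the invertible linear map that multiplies the block at $v$ by $\tau^{\eta(v)}$. Write a $d$-set as a pair $(A,v)$ with $A\subseteq[m]$. By (2), for every affine $\lambda$, the space $D_\tau T_{x_j}$ contains

$$\sum_v\tau^{g_j(v)}\,z^v\sum_{|A|=d-|v|}\lambda(A,v)\,y_j(A)\,z_A. \tag{3}$$

Let $v_0$ be the home of placement $j$. For each $i\le m$, take $\lambda=\mathbf 1[i\in A]$, divide (3) by $\tau^{g_j(v_0)}$, and let $\tau\to\infty$. Only the block $v_0$ survives. The $m$ limits span $z^{v_0}y_j^{\,d-|v_0|-1}R^m_1$.

Next let $v$ be a vertex at which placement $j$ is a guest. Since $v$ is exposed, some affine function on the cube equals $1$ at $v$ and vanishes at every $u\neq v$ with $g_j(u)\ge g_j(v)$. Take it as $\lambda$ and divide (3) by $\tau^{g_j(v)}$. The limit is a nonzero multiple of $z^vy_j^{\,d-|v|}$.

Rank cannot increase in a limit, so $\rho(n,d,r)$ is at least the rank of all these limit vectors. Each lies in a single block. The block at $v$ receives $r_v$ tangent spaces and $\gamma_v$ powers, which come from distinct indices $j$. By Lemma 2.2(3), for general $y_1,\dots,y_r$ they span a space of the stated dimension. There are finitely many blocks, so one general choice serves for all of them. ∎

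With one pivot, both $(0;1)$ and $(1;0)$ are placements for $\eta=0$.

With two pivots, a placement is specified by its home and by the one vertex it *skips*. Declare one diagonal of the square *high* and the other *low*. Set $\eta=1$ on the high vertices and $\eta=0$ on the low ones.

**Lemma 4.1 (Two pivots).** *For distinct vertices $u,u'$, there is a placement with home $u$ that skips $u'$ whenever $u$ is high or $u'$ is low.*

*Proof.* Let $\varepsilon=1$ on high vertices and $\varepsilon=-1$ on low ones. A function $g$ is a profile if and only if $\sum_v\varepsilon(v)g(v)=2$. Set $g(u)=\alpha$, $g(u')=-\beta$, and $g=0$ elsewhere. Under the hypothesis, $\varepsilon(u)\alpha-\varepsilon(u')\beta=2$ has a solution with $\alpha,\beta>0$. Then $u$ is the unique maximizer. The two vertices with $g=0$ are exposed, because any three vertices of a square are affinely independent. ∎

## 5 The Main Case

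*Proof of Proposition 3.5.* Let $r$ be critical. Use two pivots with high diagonal $\{10,01\}$. Put $m=n-2$ and $N_i=\binom m{d-i}$, so the capacities at $00,10,01,11$ are $N_0,N_1,N_1,N_2$. All four blocks are good, since $3\le d-2$ and $d\le m-3$.

Define integers $f,s,c,t$ by

$$N_1-r=(m-1)f-s,\quad 0\le s\le m-2,$$
$$N_2-2s=mc+t,\quad 0\le t\le m-1 .$$

Here $c\ge0$, because $N_2\ge\binom m3\ge2m$. Suppose for now that

$$2(f-s)\ge t\qquad\text{and}\qquad r-2f-c\ge0. \tag{4}$$

Lemma 4.1 then permits the following $r$ placements.

- Each of $10$ and $01$ is home to $f$ placements, of which $s$ skip the opposite high vertex. Among the remaining $2(f-s)$ of these, $t$ skip $00$ and the rest skip $11$.
- The vertex $11$ is home to $c$ placements, all skipping $00$.
- The vertex $00$ is home to $r-2f-c$ placements, all skipping $11$.

The load at each high vertex is $mf+(r-f-s)=N_1$. The load at $11$ is $mc+2s+t=N_2$. Three loads equal their capacities, so $\rho(n,d,r)=\min\{rn,N\}$. It remains to check (4).

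**The first inequality, for $n\ge11$.** It suffices to show $2f\ge3m-5$, since then $2(f-s)\ge m-1$. For $n=11$ we have $d=5$, $r=42$, $N_1=126$ and $f=11$, so this holds. For $n\ge12$,

$$N_1-\frac Nn=\frac{N(d-1)(n-d-1)}{n(n-1)}\ \ge\ \frac{(n-2)(n-3)(n-4)(n-6)}{30},$$

because both $N$ and $(d-1)(n-d-1)$ are smallest at $d=5$. Since $r<N/n+1$, we get

$$f>\frac{m(n-4)(n-6)}{30}-1\ge \frac{8m}5-1,$$

which is enough.

**The second inequality, for $n\ge11$.** The definitions give

$$m(r-2f-c)+2f-t=rn-2N_1-N_2>N_0-n .$$

We have $N_0/N_1=(n-d-1)/d\ge4/5$ and $f\le N_1/8+1$. Therefore

$$m(r-2f-c)>N_0-n-2f\ge\tfrac{11}{20}N_1-n-2>0,$$

where the last step uses $N_1\ge\binom{n-2}4\ge2(n+2)$.

**The pair $(10,5)$.** The critical values are $25$ and $26$. For $r=25$ we get $(f,s,c,t)=(7,4,6,0)$, which satisfies (4). For $r=26$, use one pivot with $13$ homes on each side. Both blocks are good, both loads are $130$, and both capacities are $126$. ∎

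## 6 The Degenerate Case

This section proves Proposition 3.6, so $d=4$ throughout. Put

$$a^*=\frac{(n-1)(n-3)(n-5)}{24},\qquad b^*=\frac{(n-1)(n-3)}8 .$$

Direct expansion gives

$$a^*+b^*=\frac Nn,\qquad (n-1)a^*+b^*=\binom{n-1}4,\qquad \binom{n-2}3-a^*=\frac{(n-3)^3}8. \tag{5}$$

### 6.1 Cases settled by pivots alone

**Odd $n\ge9$.** If $n=2p+1$, then $a^*=2\binom p3$ and $b^*=\binom p2$ are integers. Use one pivot, with $a^*$ homes at $0$ and $b^*$ homes at $1$. Both blocks are good, and by (5) both loads equal their capacities.

**The case $n=10$.** The only critical value is $21$. Use two pivots with high diagonal $\{00,11\}$. Put $7,7,6,1$ homes at $00,10,01,11$ respectively. The placements with home $10$ skip $01$, and all others skip $10$. The loads are

$$56+14=70,\qquad 56+0=56,\qquad 48+8=56,\qquad 8+20=28,$$

and these are the capacities. The first three blocks are good, and the last has only one home.

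**The case $n=8$.** For $r=8$, use one pivot with four homes on each side. Both loads are $32$, and both blocks are good with capacity $35$.

For $r=9$, use three pivots, so $m=5$. The vertices $000$ and $111$ have capacity $5$, and the six middle vertices have capacity $10$. Set $\eta=-10$ at $000$ and $111$, and $\eta=0$ elsewhere. The profiles $\eta\mp20|v|$ give two placements, with homes $000$ and $111$, each a guest at the three neighbors of its home. These fill the two end blocks and supply one guest to every middle vertex.

Move the origin to the center of the cube. The vertices $100,010,001$ become a basis $e_1,e_2,e_3$. The middle vertices are then $\pm e_i$, and the ends are $\pm(e_1+e_2+e_3)$.

Let $u,u',u''$ be middle vertices on three different axes. Add to $\eta$ the linear function with values $3,2,1$ at $u,u',u''$. The resulting profile is at most $-4$ at the ends. Its four largest values occur, in order, at the affinely independent vertices $u,u',u'',-u''$. Hence $(u;u',u'',-u'')$ is a placement. Take these seven:

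$$(e_1;-e_2,e_3,-e_3),\qquad (e_1;-e_3,e_2,-e_2),\qquad (-e_1;e_2,e_3,-e_3),$$
$$(\pm e_2;-e_1,e_3,-e_3),\qquad (\pm e_3;-e_1,e_2,-e_2).$$

Counting all nine placements, each middle vertex other than $e_1$ has one home and at least five guests, so it contributes $10$. The vertex $e_1$ has two homes and one guest. Lemma 3.4 with one pivot and one home on each side gives $\rho(5,3,2)\ge4+5=9$, so $e_1$ also contributes $10$. Thus $\rho(8,4,9)=70$.

### 6.2 Moving single parameters with collinear components

We use the following observation twice. Let $z$ be the last variable, let $y$ be a linear form not involving $z$, and let $t$ be a scalar. Since $(y+tz)^3=y^3+3tzy^2$, the space $T_{y+tz}$ contains

$$y^3\ell+3t\,zy^2\ell\ \ (\ell\text{ any linear form not involving }z),\qquad zy^3,\qquad y^4. \tag{6}$$

For $0\le k\le a$ and $x,p_1,\dots,p_a\in R^{n-1}_1$, define

$$V_{a,k}=x^3R^{n-1}_1+\sum_{i=1}^ap_i^3R^{n-1}_1+\langle x^2p_1^2,\dots,x^2p_k^2\rangle\ \subseteq R^{n-1}_4 .$$

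Its dimension is at most $(n-1)(a+1)+k$. Call $(a,k)$ *free* if equality holds for some choice of the linear forms, and hence for a general choice.

**Lemma 6.1 (Moving $k$ parameters).** *Suppose that $(n-1,3)$ is good, $(a,k)$ is free, and $k\le\min\{b-1,n-3\}$. Then*

$$\rho(n,4,a+b)\ge\min\Big\{\binom{n-1}4,(n-1)a+b+k\Big\}+\min\Big\{\binom{n-1}3,(n-1)b+a-k\Big\}.$$

*Proof.* Write $R=R^{n-1}$ and $z=z_n$, so $R^n_4=R_4\oplus zR_3$. Take general $x,p_1,\dots,p_a,q_{k+1},\dots,q_{b-1}\in R_1$, and set $q_i=x+p_i$ for $i\le k$. Let $U$ be the sum of the tangent spaces at the $a+b$ points

$$p_1,\dots,p_a,\qquad x+z,\qquad q_1-z,\dots,q_{b-1}-z .$$

Fix $i\le k$ and write $p=p_i$, $q=q_i$. By (6), $U$ contains both

$$zq^3-zx^3-zp^3=3zxpq$$

and

$$(x^3q+3zx^2q)+(q^3x-3zq^2x)=x^3q+q^3x-3zxpq .$$

So $x^3q+q^3x\in U$. The elements $x^4,\ xp^3,\ p^4,\ q^4$ also lie in $U$. Modulo the first three of them,

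$$x^3q+q^3x\equiv4x^3p+3x^2p^2,\qquad q^4\equiv4x^3p+6x^2p^2 .$$

Hence $x^3p$ and $x^2p^2$ lie in $U$.

It follows that $U\cap R_4$ contains

$$\sum_{i\le a} p_i^3R_1+\langle x^4\rangle+\langle x^3p_i,\,x^2p_i^2: i\le k\rangle .$$

This space has dimension $(n-1)a+1+2k$, because $(a,k)$ is free and $x,p_1,\dots,p_k$ are linearly independent. In addition, $U\cap R_4$ contains the $b-1-k$ general powers $q_j^4$ with $j>k$. By Lemma 2.2(3), $\dim(U\cap R_4)$ is at least the first minimum.

The projection of $U$ to $zR_3\cong R_3$ contains

$$x^2R_1+\sum_{j\le b-1} q_j^2R_1+\langle p_i^3:i>k\rangle .$$

The tuple $(x,q_1,\dots,q_{b-1},p_{k+1},\dots,p_a)$ is general, since it comes from our general choices by an invertible linear substitution. So the projection has dimension at least the second minimum. Adding the dimensions of kernel and image proves the lemma. ∎

**Lemma 6.2 (Freeness).** *Put $m=n-2$, and suppose that $(m,4)$ and $(m,3)$ are good. Let $0\le k\le m-1$ and $a=a_0+a_1$, where $a_0\ge m-1$ and $a_1\ge k$. Then $(a,k)$ is free provided that*

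$$\text{(I)}\quad m(a_0+1)+a_1\le\binom m4,\qquad\qquad\text{(II)}\quad ma_1+a_0+1+k\le\binom m3 .$$

*Proof.* Write $R=R^m$ and $z=z_{m+1}$. Take general $x,y_1,\dots,y_a\in R_1$. Set $p_i=y_i+z$ for $i\le a_1$, and $p_i=y_i$ otherwise. By (6), $V_{a,k}\cap R_4$ contains

$$x^3R_1+\sum_{i>a_1}y_i^3R_1+\langle y_i^4:i\le a_1\rangle .$$

By (I), this space has dimension $m(a_0+1)+a_1$.

For $i\le k$ we have $x^2p_i^2=x^2y_i^2+2zx^2y_i$. So the projection of $V_{a,k}$ to $zR_3\cong R_3$ contains

$$\sum_{i\le a_1}y_i^2R_1+x^2\langle x,y_1,\dots,y_k\rangle+\langle y_i^3:i>a_1\rangle .$$

Condition (II) and $a_0\ge m-1$ give $m(a_1+1)\le\binom m3$. Hence $x^2R_1+\sum_{i\le a_1}y_i^2R_1$ has the full dimension $m(a_1+1)$. The forms $x,y_1,\dots,y_k$ are independent, so the first two terms of the display span $ma_1+1+k$ dimensions. By (II), the remaining $a_0$ general cubes add $a_0$ more.

The two dimensions sum to $(m+1)(a+1)+k$, as required. ∎

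### 6.3 Even $n\ge12$

Let $r$ be critical. Define integers $a,k,b$ by

$$\binom{n-1}4-r=(n-2)a+k,\qquad 0\le k\le n-3,\qquad b=r-a .$$

Then $(n-1)a+b+k=\binom{n-1}4$, so the bound in Lemma 6.1 equals $\min\{rn,N\}$. We must check that $b\ge k+1$, and find $a_0,a_1$ as in Lemma 6.2. The table does this for $n\le16$. Its last column uses the larger value of $k$.

| $n$ | $r$ | $a$ | $k$ | $b$ | $a_0$ | $a_1$ | (I) | (II) |
|---|---|---|---|---|---|---|---|---|
| 12 | 41, 42 | 28 | 9, 8 | 13, 14 | 19 | 9 | $209\le210$ | $119\le120$ |
| 14 | 71, 72 | 53 | 8, 7 | 18, 19 | 39 | 14 | $494\le495$ | $216\le220$ |
| 16 | 113, 114 | 89 | 6, 5 | 24, 25 | 69 | 20 | $1000\le1001$ | $356\le364$ |

Now let $n\ge18$. Write $r=N/n+\theta$. Since $N/n=\frac14\binom{n-1}3$, we have $|\theta|\le3/4$. By (5),

$$a-a^*=-\frac{k+\theta}{n-2},\qquad b-b^*=\theta+\frac{k+\theta}{n-2}.$$

So $|a-a^*|<1$ and $b>b^*-1$. For $n\ge18$ we have $b^*\ge2n-5$, and therefore $b\ge2n-5\ge k+1$. Set

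$$a_1=\left\lfloor\frac{\binom{n-2}3-a-1-k}{n-3}\right\rfloor,\qquad a_0=a-a_1 .$$

Then (II) holds with slack at most $n-4$. The slacks of (I) and (II) sum to

$$\binom{n-1}4-(n-1)(a+1)-k=b-(n-1)\ge n-4,$$

so (I) holds as well.

Finally, the last identity in (5) gives $(n-3)^2/8-3<a_1<(n-3)^2/8$. Hence $a_1\ge n-3\ge k$, and

$$a_0>a^*-1-\frac{(n-3)^2}8=\frac{(n-2)(n-3)(n-7)}{24}-1\ge n-3 .$$

Lemmas 6.2 and 6.1 now apply. This completes the proof of Proposition 3.6. ∎

## 7 Wrapping up the Proofs

*Proof of Theorem 3.1.* Use induction on $n$. By Lemma 2.2(2), assume $d\le n/2$. Lemma 2.2(4) handles $d=3$, which covers $n=6$ and $n=7$. Proposition 3.6 handles $d=4$, and Proposition 3.5 handles $d\ge5$. ∎

*Proof of Corollary 3.2.* A summand of (1) determines its mixing weight, which is the sum of its entries. It also determines its score vector up to scale, through ratios of entries. So we may count decompositions of $P$ into $d$-th powers. Positive vectors are Zariski dense, and the number of decompositions does not change when $P$ is scaled. Hence a bound on this number at general complex parameters holds for almost every mixture.

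If $rn\le N$, Theorem 3.1 shows that the parametrization is generically finite. If $rn>N$, the $rn-1$ real parameters map to a simplex of dimension $N-1$. By the constant rank theorem, the fiber through almost every point then has positive dimension.

For uniqueness we use the following theorem of Massarenti and Mella [11, Theorem 1.5].

> Let $X\subset\mathbb P^{N-1}$ be irreducible and nondegenerate, of dimension $n-1$, with generically finite Gauss map. Suppose that $(r+1)n\le N$ and that $\sigma_{r+1}(X)$ has the expected dimension. Then a general point of $\sigma_r(X)$ lies on a unique $(r-1)$-plane spanned by $r$ points of $X$.

By the trisecant lemma, this plane meets $X$ only in those $r$ points, so the decomposition is unique. Given Theorem 3.1, only the Gauss map remains to be checked.

Suppose $T_x=T_{x'}$, where $x$ and $x'$ have no zero coordinates. Put $u(i)=x'(i)/x(i)$. By (2), the function $S\mapsto u(S)\mathbf 1[i\in S]$ is affine for each $i$. Take distinct items $i,j,k,l$ and a $(d-2)$-set $A$ avoiding them. Every affine $\lambda$ satisfies

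$$\lambda(A\cup\{i,k\})-\lambda(A\cup\{i,l\})=\lambda(A\cup\{j,k\})-\lambda(A\cup\{j,l\}).$$

For our function the right side vanishes, so $u(k)=u(l)$. Since $k,l$ were arbitrary, $x'$ is proportional to $x$. The Gauss map is therefore injective on a dense open set. ∎

*Proof of Corollary 3.3.* Fix $k\le n$ and $2\le i\le d$. The Jacobian column of $\mu^{(j)}_{k,i}$ is supported on the coordinates $\alpha$ with $\alpha_k=i$. Its entries there are distinct monomials in the parameters of component $j$. The number of these coordinates is

$$\binom{n-2+d-i}{d-i}\le\binom{n+d-4}{d-2}\le r .$$

So, at general parameters, these $r$ columns span that coordinate subspace.

The image of the Jacobian thus contains every coordinate direction $\alpha$ with an entry at least $2$. The remaining coordinates are those of (1), where the rank is $\min\{rn,N\}$ by Theorem 3.1. This gives the codimension.

For fixed $d$ and large $n$, the bound on $r$ in the hypothesis is below $N/n$. When $r<N/n$, even the coordinates of (1) are not filled. This proves the last claim. ∎

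## 8 Conclusions and Future Directions

The hypersimplex conjecture of [6] holds without exceptions. Generic uniqueness is now decided for every number of components except $r=\lfloor N/n\rfloor$, where we prove only that there are finitely many solutions.

Our results concern generic scores and exact probabilities. They give no efficient algorithm or sample bound near the threshold, and both would be of interest. It is also natural to ask whether planted pivots determine the dimension of $\sigma_r(\mathcal M_{n,d})$ below the range of Corollary 3.3.
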